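\documentclass{article}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\square$\par}

\title{Beyond Second Order in Differentiable Spike-Time Discretization: Optimal Spike Encodings for Neurons with Reversal Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analog in-memory computing circuits can be trained as networks of spiking neurons with reversal potentials. Differentiable spike-time discretization (DSTD) makes this training affordable by compressing the input of a neuron into $M$ channels. Its known error in the final membrane potential is $\mathcal O(M^{-2}|E_{\rm rev}|^{-1})$. We first prove this bound for arbitrary spike trains with the best possible constant. We then introduce folded DSTD, which has the same order of cost and error $\mathcal O(M^{-5/2}|E_{\rm rev}|^{-1})$. A randomized version has mean absolute error $\mathcal O(M^{-3}|E_{\rm rev}|^{-1})$. Finally, we prove matching lower bounds for all $M$-channel encodings and all decoders. The optimal worst-case error is thereby determined, up to absolute constants, for every number of channels, every pair of reversal potentials, and every bound on the excitatory and inhibitory weights.
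\end{abstract}

\section{Introduction}

Analog in-memory computing (IMC) lowers the energy cost of neural networks by forming weighted sums where the weights are stored. In a charge-domain circuit, however, each synaptic current depends on the voltage that has already accumulated. The circuit therefore behaves as a neuron with reversal potentials, and its output is a nonlinear function of all input spike times.

Sakemi et al.\ \cite{S24} proposed training this physical model directly. Their differentiable spike-time discretization (DSTD) shares each spike between two neighboring points of a grid, so that a layer can be evaluated by matrix products with $M$ columns. Their Theorem~1 states that, for a non-leaky neuron and grid width $\Delta\approx1/M$,
\begin{equation}
|v(1)-\hat v(1)|=\mathcal O(\Delta^2|E_{\rm rev}|^{-1}).\label{old}
\end{equation}
The proof assumes at most one spike per interval, treats the limits $\Delta\to0$ and $|E_{\rm rev}|\to\infty$ separately, and gives a constant containing the number of spikes. Compression is useful precisely when spikes outnumber intervals. It is therefore natural to ask how accurate DSTD is in that regime, and whether $M$ channels can be used more effectively.

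In this study, we answer both questions. We replace (\ref{old}) by a sharp inequality valid for all spike trains. We then raise the order from $2$ to $5/2$, and to $3$ with randomization, by letting distant time intervals share channels. Finally, we show that neither order can be raised further.

\section{Results}

We use the non-leaky neuron of \cite{S24}, with reversal potentials $E^+>0>E^-$, and write $D=E^+-E^-$. Spike $j$ arrives at $t_j\in[0,1]$ with weight $w_j$. Its conductance is $m_j=w_j/E^+$ if $w_j\ge0$ (excitatory, $j\in\mathcal J^+$) and $m_j=w_j/E^-$ otherwise (inhibitory, $j\in\mathcal J^-$). With the Heaviside function $\theta$, the dynamics are
\begin{equation}
\dot v=p^+(t)(E^+-v)+p^-(t)(E^--v),\quad v(0)=0,\qquad
p^\pm(t)=\sum_{j\in\mathcal J^\pm}m_j\theta(t-t_j).\label{ode}
\end{equation}
Fix $A^+,A^->0$. An input is \emph{admissible} if $\sum_{j\in\mathcal J^\pm}m_j\le A^\pm$. It may contain any finite number of spikes, with no separation between them.

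An \emph{$M$-channel scheme} consists of two encoders $\phi^\pm:[0,1]\to\mathbb R^M$ and a decoder that estimates $v(1)$ from
\begin{equation}
\sum_{j\in\mathcal J^+}m_j\phi^+(t_j)\qquad\text{and}\qquad\sum_{j\in\mathcal J^-}m_j\phi^-(t_j).\label{channels}
\end{equation}
DSTD with $M$ intervals is such a scheme. For a layer with $N_{\rm in}$ inputs and $N_{\rm out}$ outputs, (\ref{channels}) takes $\mathcal O(MN_{\rm in}N_{\rm out})$ operations and leaves $2M$ numbers per neuron. Throughout, $c$ and $C$ denote positive absolute constants.

\subsection{Sharp accuracy of spike-time discretization}

For every admissible input, DSTD satisfies
\[
|v(1)-\hat v(1)|\le\tfrac18DA^+A^-\Delta^2,
\]
and the constant $1/8$ is best possible (Theorem~1 in Methods). If $E^+=-E^-=E$ and $\sum_j|w_j|\le W$, the error is thus at most $W^2\Delta^2/(16E)$. Randomizing the grid offset does not improve the order.

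\subsection{Second order is not a barrier}

The product $A^+A^-$ indicates the source of the error: DSTD loses the relative timing of excitatory and inhibitory spikes within an interval. Only a few intervals can carry a large conductance, but an encoder shared by all neurons cannot know which ones. Folded DSTD refines every interval and adds the fine-scale spike variables into a small number of shared channels. Each neuron then recovers the details that are large for its own input.

Folded DSTD has error at most $CDA^+A^-M^{-5/2}$, and its randomized version has mean absolute error at most $CDA^+A^-M^{-3}$ (Theorem~2). Decoding takes $\mathcal O(M)$ operations per neuron. The same channels also give the gradients of $v(1)$, with errors of order $M^{-3/2}$ and $M^{-2}$, respectively (Proposition~1).

\subsection{Examination of optimality by lower bounds}

Define
\begin{equation}
a^\pm=\min\{1,A^\pm\},\qquad L=\big\lceil\log_2(2+\min\{A^+,A^-\})\big\rceil.\label{par}
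\end{equation}
Theorems~2 and~3 show that, for all $M\ge1$,
\begin{equation}
\inf_{M\text{-channel schemes}}\ \sup_{\text{admissible inputs}}\EE\,|\text{error}|
\ \asymp\ Da^+a^-\min\Big\{1,\frac LM\Big\}^{\gamma},\qquad
\gamma=\begin{cases}5/2&\text{deterministic},\\3&\text{randomized}.\end{cases}\label{main}
\end{equation}
Here $\asymp$ hides only absolute constants. For large conductances, the optimal error grows only as a power of their logarithm. Table~\ref{tab} compares the methods in the symmetric case.

\begin{table}[h]
\centering
\caption{Worst-case error for $E^+=-E^-=E$ and $\sum_j|w_j|\le W\le E$. Each method costs $\mathcal O(MN_{\rm in}N_{\rm out})$ per layer. For randomized methods, error and cost are expectations.}\label{tab}
\medskip
\begin{tabular}{lll}
&Deterministic&Randomized\\\hline
DSTD&$\Theta(W^2E^{-1}M^{-2})$&$\Theta(W^2E^{-1}M^{-2})$\\
Folded DSTD&$\mathcal O(W^2E^{-1}M^{-5/2})$&$\mathcal O(W^2E^{-1}M^{-3})$\\\hline
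Lower bound for all schemes&$\Omega(W^2E^{-1}M^{-5/2})$&$\Omega(W^2E^{-1}M^{-3})$
\end{tabular}
\end{table}

\section{Conclusion}

We have determined how accurately the final potential of a non-leaky neuron with reversal potentials can be computed from $M$ channels. The closest earlier result is (\ref{old}), and we know of no previous improvement of it. Sakemi et al.\ \cite{S26} later extended DSTD to leaky integrate-and-fire neurons, for which the subthreshold potential can be made exact on the grid. Those neurons have no reversal potentials, so the interaction studied here is absent. Ahmed et al.\ \cite{A26} treated spike readouts as linear sketches and compared temporal moments with bins for linear functionals of a spike train.

Our construction borrows from data-stream algorithms. Taking minima of hashed sums and descending a dyadic tree are the methods of the Count-Min sketch \cite{CM}. Deterministic versions were developed in \cite{GM,NNW}, and the polynomial code is that of Kautz and Singleton \cite{KS}. Nelson, Nguyen, and Woodruff \cite{NNW} also discard small recovered entries before estimating an inner product. A related dyadic sketch of distribution functions appears in \cite{MSV}. Our threshold is the firm shrinkage of \cite{GB}.

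Gains of half a power from general linear measurements, and further gains from randomization, are familiar in the approximation of Sobolev classes \cite{Pi,Ma}. Our lower bounds use projection onto the kernel of the measurements, as in \cite{NNW}, together with Bakhvalov's averaging principle and the cosine prior used in van Trees bounds. The contribution here is the analysis of the nonlinear potential $v(1)$, a decoder of linear cost that loses no logarithm of $M$, and the matching dependence on all parameters in (\ref{main}).

The results have several limits. The constants for folded DSTD are large and we report no experiments, so we claim no gain at the values $M\approx10$ used in \cite{S24}. The lower bounds concern schemes of the form (\ref{channels}), and do not apply to algorithms that retain every spike for every neuron. Leak currents and threshold-crossing times are not treated.

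\section{Methods}

\subsection{Neuron model in reversed time}

Put $x=1-t$ and $x_j=1-t_j$, and define
\[
P(x)=\sum_{j\in\mathcal J^+}m_j\min\{x,x_j\},\qquad Q(x)=\sum_{j\in\mathcal J^-}m_j\min\{x,x_j\}.
\]
These functions are concave and nondecreasing. Their slopes are $p^+(1-x)\le A^+$ and $p^-(1-x)\le A^-$. Write
\[
R_y(P,Q)=\int_y^1P'e^{-P-Q}\,dx,\qquad Z=e^{-P(1)-Q(1)}.
\]
Solving (\ref{ode}) gives $v(1)=E^+R_0(P,Q)+E^-R_0(Q,P)$. Since $R_0(P,Q)+R_0(Q,P)=1-Z$,
\begin{equation}
v(1)=V(P,Q):=E^-(1-Z)+DR_0(P,Q)=E^+(1-Z)-DR_0(Q,P).\label{V}
\end{equation}
We use $R_y$ and $V$ for any continuous piecewise linear functions vanishing at $0$. They are evaluated in closed form, with $\mathcal O(1)$ operations per linear piece. Arithmetic operations, comparisons, table lookups, and exponentials each count as one operation.

\subsection{Differentiable spike-time discretization}

On a grid $0=T_0<\dots<T_M=1$, the spike variables $s_{jm}$ of DSTD are the nodal hat functions evaluated at $t_j$. The sum $\sum_{i\le m}s_{ji}$ is the average of $\theta(t-t_j)$ over $[T_m,T_{m+1}]$. Thus DSTD replaces $p^\pm$ by their interval averages. Equivalently, $\hat v(1)=V(\hat P,\hat Q)$, where $\hat P,\hat Q$ are the piecewise linear interpolants of $P,Q$ on the reversed grid.

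\head{Theorem 1.} {\it Let $\Delta$ be the largest interval length. For every admissible input,
\[
|v(1)-\hat v(1)|\le\tfrac18DA^+A^-\Delta^2.
\]
Some admissible input with two spikes has error at least $e^{-A^+-A^-}$ times this bound.}

\subsection{Folded DSTD}

The method has integer parameters $L,n\ge1$. Unless stated otherwise, $L$ is given by (\ref{par}). We set $\gamma=5/2$ for the deterministic version and $\gamma=3$ for the randomized version. We describe the treatment of $P$. The function $Q$ is treated identically, with independent random choices.

\head{Coarse grid.} Let $\ell_*=L+\lceil3\log_2n\rceil$ and $d_\ell=2^{-\ell}$. For $1\le\ell\le\ell_*$, divide the \emph{block} $B_\ell=[d_\ell,2d_\ell]$ into
\begin{equation}
n_\ell=4\big\lceil n\,2^{-(\ell-L)_+/4}\big\rceil\label{nl}
\end{equation}
equal \emph{coarse cells}, where $s_+=\max\{s,0\}$. The initial interval $[0,d_{\ell_*}]$ is not divided. Let $\hat P$ be the interpolant of $P$ on this grid.

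Within a fixed block, put
\[
d=d_\ell,\qquad h=d/n_\ell,\qquad\rho=n_\ell^{2-\gamma},\qquad K=\lfloor\log_2(1/\rho)\rfloor.
\]
Let $\mathcal C_k$ be the set of $2^kn_\ell$ cells obtained by bisecting the coarse cells $k$ times. For a cell $I=[l,r]$, define
\[
\Lambda_I(x)=(\min\{x-l,r-x\})_+,\qquad c_I=\sum_{j\in\mathcal J^+}m_j\Lambda_I(x_j).
\]

\head{Folding maps.} For $1\le k\le K$, choose maps $H_{k,i}:\mathcal C_k\to\{0,\dots,r_k-1\}$ as follows.
\begin{itemize}
\item \emph{Deterministic version.} Let $r_k$ be the least prime that is at least $3n_\ell^{1/2}2^{-k/4}$. Since $4^k\le n_\ell$, we have $|\mathcal C_k|\le r_k^4$. Number the cells from $0$, and use the four base-$r_k$ digits of each number as the coefficients of a polynomial over $\mathbb F_{r_k}$ of degree at most $3$. For each $i\in\mathbb F_{r_k}$, let $H_{k,i}(I)$ be the value at $i$ of the polynomial of $I$.
\item \emph{Randomized version.} Let $r_k=\lceil n_\ell2^{-k/4}\rceil$. Draw two maps $H_{k,1},H_{k,2}$ independently from a universal hash family, meaning that any two distinct cells collide with probability at most $1/r_k$. There are such families whose maps are evaluated in $\mathcal O(1)$ operations \cite{CW}.
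\end{itemize}

\head{Encoder.} The channels record:
\begin{enumerate}
\item the values of $P$ at the coarse grid points and at $d_{\ell_*}/2$;
\item $\int_IP$ and $c_I$ for every coarse cell $I$;
\item for every block and all $k,i,b$, the sum $F_{k,i,b}=\sum_{I\in\mathcal C_k:\,H_{k,i}(I)=b}c_I$.
\end{enumerate}
Each has the form $\sum_jm_j\phi(t_j)$, with $\phi$ nonnegative, Lipschitz, and piecewise polynomial.

By Bertrand's postulate, the deterministic version has $\sum_kr_k^2\le36n_\ell\sum_k2^{-k/2}$. The randomized version has $2\sum_kr_k\le4n_\ell\sum_k2^{-k/4}$. A block therefore uses $\mathcal O(n_\ell)$ channels. By (\ref{nl}), the total is at most $C_0Ln$ for an absolute constant $C_0$.

\head{Decoder.} In each block, compute
\[
\bar p=\frac{P(d)-P(d/2)}{d/2},\qquad\sigma=\rho h\bar p.
\]
Set $\hat c_I=c_I$ for $I\in\mathcal C_0$, and $\hat c_I=\min_iF_{k,i,H_{k,i}(I)}$ for $I\in\mathcal C_k$ with $1\le k\le K$. For the cells of levels $0,\dots,K$, put
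\begin{equation}
u_I=\min_{J\supseteq I}\hat c_J,\qquad\tilde c_I=\min\{u_I,\ 2(u_I-\sigma)_+\},\label{thr}
\end{equation}
where $J$ runs over $I$ and its ancestors. On the block, define
\begin{equation}
P^\circ=\hat P+\sum_{k=0}^K\sum_{I\in\mathcal C_k}\tilde c_I\frac{\Lambda_I}{|I|},\qquad
\tilde P=P^\circ+\sum_{I\in\mathcal C_0}\kappa_I\Lambda_I,\qquad
\kappa_I=\frac4{h^2}\int_I(P-P^\circ).\label{rec}
\end{equation}
On the initial interval, set $\tilde P=\hat P$. The output is $\tilde v(1)=V(\tilde P,\tilde Q)$. It is a smooth function of finitely many coefficients, each obtained from the channels by linear operations, minima, and maxima. As with DSTD, it is therefore locally Lipschitz and almost everywhere differentiable in the spike times and weights.

Given $M$, we take $n=\lfloor M/(C_0L)\rfloor$. If this is zero, we use DSTD with a single interval.

\head{Theorem 2.} {\it For every $M\ge1$ and every admissible input, folded DSTD satisfies
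\[
\EE|v(1)-\tilde v(1)|\le CDa^+a^-\min\{1,L/M\}^\gamma.
\]
It uses at most $M$ channels, and its decoder takes $\mathcal O(M)$ operations in expectation. If it is run with $L=1$, the encoders do not depend on $A^\pm$ and the mean absolute error is at most $CDA^+A^-M^{-\gamma}$. For the deterministic version, all these statements hold without expectations.}

\subsection{Gradient computation}

Define
\[
G^+(y)=E^+Z+DR_y(Q,P),\qquad G^-(y)=E^-Z-DR_y(P,Q).
\]
Differentiate the last expression in (\ref{V}) for an excitatory spike, and the preceding one for an inhibitory spike. For $j\in\mathcal J^\pm$ and $0<t_j<1$, this gives
\[
\frac{\partial v(1)}{\partial t_j}=-m_jG^\pm(x_j),\qquad
\frac{\partial v(1)}{\partial m_j}=\int_0^{x_j}G^\pm(y)\,dy.
\]
For the backward pass, we use these formulas with the functions $\tilde G^\pm$ computed from $\tilde P,\tilde Q$. The next bound concerns this rule, which differs from automatic differentiation through (\ref{thr}).

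\head{Proposition 1.} {\it For every admissible input and every $y\in[0,1]$,}
\[
\EE|\tilde G^\pm(y)-G^\pm(y)|\le CDA^\mp\min\{1,L/M\}^{\gamma-1}.
\]

\subsection{General encodings}

In the lower bound, the encoders and the decoder may be discontinuous, may depend on $A^\pm$ and $E^\pm$, and may have any cost. A randomized scheme draws a deterministic scheme independently of the input. We assume that its output is jointly measurable in the input and the random choice.

\head{Theorem 3.} {\it For every $M$-channel scheme, there is an admissible input with at most $4M+2L+2$ spikes on which the mean absolute error is at least
\[
cDa^+a^-\min\{1,L/M\}^\gamma.
\]
Here $\gamma=5/2$ if the scheme is deterministic, and $\gamma=3$ if it is randomized.}

\medskip
All proofs are given in Appendix~A.

\appendix
\section{Proofs}

\subsection{Approximation error of DSTD}

\head{Definition 1} (Error densities). For continuous piecewise linear $P,Q,\tilde P,\tilde Q$ vanishing at $0$, let
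\[
U_1=\tilde P'e^{-\tilde P}\big(e^{-\tilde Q}-e^{-Q}\big),\qquad
U_2=Q'e^{-Q}\big(e^{-\tilde P}-e^{-P}\big).
\]

\head{Lemma 1.} {\it If $\tilde P(1)=P(1)$ and $\tilde Q(1)=Q(1)$, then}
\begin{align}
R_y(\tilde P,\tilde Q)-R_y(P,Q)&=\int_y^1(U_1-U_2)+e^{-Q(y)}\big(e^{-\tilde P(y)}-e^{-P(y)}\big),\label{idy}\\
V(\tilde P,\tilde Q)-V(P,Q)&=D\int_0^1(U_1-U_2).\label{id}
\end{align}

\head{Proof:} The difference of the integrands defining $R_y$ is $U_1-(e^{-\tilde P}-e^{-P})'e^{-Q}$. Integration by parts gives (\ref{idy}). Taking $y=0$ and using (\ref{V}) gives (\ref{id}). \done

\head{Proof of Theorem 1:} Apply Lemma~1 with $\tilde P=\hat P$ and $\tilde Q=\hat Q$. By concavity, $0\le\hat P\le P$ and $0\le\hat Q\le Q$. Hence
\[
0\le U_1\le A^+(Q-\hat Q),\qquad0\le U_2\le A^-(P-\hat P).
\]
An inhibitory spike of conductance $m$, at relative position $s\in[0,1]$ in an interval $I$, contributes to $Q-\hat Q$ a triangle of area $ms(1-s)|I|^2/2\le m\Delta^2/8$. The same holds for excitatory spikes and $P-\hat P$. Both $\int U_1$ and $\int U_2$ therefore lie in $[0,A^+A^-\Delta^2/8]$, which proves the upper bound.

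For the lower bound, place conductance $A^+$ at $t=0$, so that $P=\hat P=A^+x$ and $U_2=0$. Place conductance $A^-$ at relative position $s$ in an interval of length $\Delta$. Then $U_1\ge A^+e^{-A^+-A^-}(Q-\hat Q)$, and
\begin{equation}
\hat v(1)-v(1)\ge\tfrac12s(1-s)\,e^{-A^+-A^-}DA^+A^-\Delta^2.\label{ex}
\end{equation}
Take $s=1/2$. \done

\head{Remark 1.} The offset grids of \cite{S24} begin at $T_0<0$. The upper bound follows in the same way on $[T_0,1]$. If $\Delta\le1/4$ and the inhibitory spike is at $t=1/2$, then (\ref{ex}) also persists, because $\hat P$ differs from $P$ only on an interval where $Q$ is constant. A uniform offset makes $s$ uniform, so the mean error is at least $e^{-A^+-A^-}DA^+A^-\Delta^2/12$.

\head{Remark 2.} Suppose that $\tilde P,\tilde Q$ are the chords of $P,Q$ on $[0,x_0]$. There, $0\le e^{-\tilde Q}-e^{-Q}\le1-e^{-Q(x_0)}$, and likewise for $P$. Thus, for $i=1,2$,
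\begin{equation}
0\le\int_0^{x_0}U_i\le\big(1-e^{-P(x_0)}\big)\big(1-e^{-Q(x_0)}\big)\le\min\{1,A^+x_0\}\min\{1,A^-x_0\}.\label{first}
\end{equation}

\subsection{Approximation error of folded DSTD}

In Lemmas 2--5 we fix a block $B=B_\ell$. By concavity, the total excitatory conductance with $x_j>d$ is at most $\bar p$. Consequently,
\begin{equation}
0\le P',\hat P'\le\bar p\ \text{ on }B,\qquad
\int_B|P'-\hat P'|\le h\bar p,\qquad
\sum_{I\in\mathcal C_k}c_I\le2^{-k-1}h\bar p.\label{mass}
\end{equation}
The second inequality holds because, on a coarse cell, $|P'-\hat P'|$ is at most the conductance in its interior. If $\bar p=0$, the reconstruction of $P$ on $B$ is exact and no cell is refined. We may therefore assume $\sigma>0$ in Lemmas 2--4.

\head{Lemma 2} (Folding error). {\it For $I\in\mathcal C_k$ with $k\le K$, let $\varepsilon_I=\hat c_I-c_I$. Then
\[
c_I\le u_I\le c_I+\varepsilon_I\le2^{-k-1}h\bar p,\qquad\EE\varepsilon_I\le\tfrac12\sigma2^{-3k/4}.
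\]
In the randomized version, moreover, $\Pr(\varepsilon_I>s)\le2^{-3k/2}\sigma^2/(4s^2)$ for all $s>0$.}

\head{Proof:} Every sum used for $I$ contains $c_I$ and is at most $\sum_{J\in\mathcal C_k}c_J$. Also, $\Lambda_J\ge\Lambda_I$ and hence $c_J\ge c_I$ when $J\supseteq I$. This proves the first chain of inequalities.

For $k=0$ we have $\varepsilon_I=0$, so let $k\ge1$. Two distinct polynomials of degree at most $3$ agree at no more than three points. In the deterministic version, bounding the minimum over $i$ by the average gives
\[
\varepsilon_I\le\frac3{r_k}\sum_{J\in\mathcal C_k}c_J\le\tfrac12\sigma2^{-3k/4}.
\]
In the randomized version, $\varepsilon_I$ is the minimum of two independent nonnegative variables. Each has mean at most $r_k^{-1}\sum_Jc_J\le\frac12\sigma2^{-3k/4}$. Markov's inequality, applied to both, gives the tail bound. \done

\head{Lemma 3} (Reconstruction). {\it The function $\eta=\tilde P-P$ vanishes at the coarse grid points and has integral zero over every coarse cell. On $B$,}
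\begin{align}
&|\eta|\le\tfrac32h\bar p,\qquad\tilde P\ge\tfrac12P(d),\label{r1}\\
&\EE|\eta(x)|\le9\rho h\bar p\quad\text{for every }x,\label{r2}\\
&\EE\int_B|\eta'|\le15h\bar p,\qquad\EE\int_B|\eta|\le8h^2\bar p.\label{r3}
\end{align}

\head{Proof:} The first assertion follows from (\ref{rec}) and $\int\Lambda_I=|I|^2/4$.

At the midpoint of a cell $I$, the function $P$ exceeds its chord over $I$ by $c_I/2$. Repeated bisection gives the Faber--Schauder expansion on any cell $J$:
\begin{equation}
P-\operatorname{chord}_JP=\sum_{I\subseteq J}c_I\frac{\Lambda_I}{|I|}\ \le\ c_J.\label{FS}
\end{equation}
The sum runs over $J$ and all its descendants. The inequality holds because a spike of unit conductance at $y\in J=[l,r]$ contributes at most $(y-l)(r-y)/(r-l)\le\Lambda_J(y)$ to the left side.

\emph{Proof of (\ref{r1}).} At any point, each level contributes at most one term, and $\Lambda_I/|I|\le1/2$. By Lemma~2 and (\ref{mass}), both $P-\hat P$ and $P^\circ-\hat P$ take values in $[0,h\bar p/2]$. Thus $|P-P^\circ|\le h\bar p/2$, and
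\begin{equation}
|\kappa_I\Lambda_I|\le\frac2h\int_I|P-P^\circ|\le h\bar p.\label{kap}
\end{equation}
It follows that $|\eta|\le\frac32h\bar p$ and $\tilde P\ge P(d)-h\bar p$. Since $n_\ell\ge4$, we have $h\bar p\le2P(d)/n_\ell\le P(d)/2$.

\emph{Proof of (\ref{r2}).} Fix $x$ and nested cells $I_k\in\mathcal C_k$ containing it. Since $\tilde c_I\le c_I+\varepsilon_I$,
\[
P^\circ(x)-P(x)\le\tfrac12\sum_{k\le K}\varepsilon_{I_k}.
\]
Let $k_0$ be the first index with $c_{I_k}<2\sigma$. By (\ref{mass}) and $2^{-K-1}<\rho$, we have $k_0\le K+1$. For $k<k_0$, we have $u_{I_k}\ge2\sigma$, so $\tilde c_{I_k}=u_{I_k}\ge c_{I_k}$. Applying (\ref{FS}) to $I_{k_0}$ now gives
\[
P(x)-P^\circ(x)\le c_{I_{k_0}}<2\sigma.
\]
Hence $\EE|P(x)-P^\circ(x)|\le2\sigma+\frac14\sigma\sum_{k\ge0}2^{-3k/4}\le3\sigma$. By the first inequality in (\ref{kap}), the correction adds at most $6\sigma$.

\emph{Proof of (\ref{r3}).} By (\ref{thr}),
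\[
\tilde c_I\le2c_I+2(\varepsilon_I-\sigma)_+.
\]
The last term vanishes in the deterministic version. In the randomized version, integrating the tail bound gives $\EE(\varepsilon_I-\sigma)_+\le2^{-3k/2}\sigma/4$, and we have $n_\ell\sigma=h\bar p$. Summing over the $2^kn_\ell$ cells of each level, we obtain in both versions
\[
\EE\sum_I\tilde c_I\le2h\bar p+\tfrac12h\bar p\sum_{k\ge0}2^{-k/2}\le4h\bar p.
\]
Since $\int|\Lambda_I'|=|I|$, this and (\ref{mass}) give $\EE\int_B|(P^\circ-P)'|\le5h\bar p$.

A function vanishing at both ends of an interval is bounded there by half its total variation. On a coarse cell $I$, therefore,
\[
\int_I|\kappa_I\Lambda_I'|=h|\kappa_I|\le4\max_I|P-P^\circ|\le2\int_I|(P-P^\circ)'|,\qquad
\int_I|\eta|\le\frac h2\int_I|\eta'|.
\]
Summing over $I$ proves (\ref{r3}). \done

\head{Lemma 4} (Cost). {\it The ordered list of linear pieces of $\tilde P$ on $B$ can be computed in $\mathcal O(n_\ell)$ expected operations.}

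\head{Proof:} Call a cell active if $u_I>\sigma$. An inactive cell and all its descendants have $\tilde c=0$. We therefore visit only the coarse cells and the children of active cells, down to level $K$.

An active cell has $c_I>\sigma/2$ or $\varepsilon_I>\sigma/2$. By (\ref{mass}), at most $2^{-k}/\rho$ cells of level $k$ satisfy the first condition. In the deterministic version, none satisfies the second. There are then $\mathcal O(n_\ell^{1/2})$ active cells in total, and each child costs $\mathcal O(n_\ell^{1/2})$ operations. In the randomized version, the expected number of cells of level $k$ satisfying the second condition is at most $2^{-k/2}n_\ell$. There are then $\mathcal O(n_\ell)$ active cells in expectation, and each child costs $\mathcal O(1)$.

Each coarse cell costs $\mathcal O(1)$, because its $c_I$ is recorded directly. Traversing the visited trees from left to right gives the pieces of $P^\circ$, and then the numbers $\kappa_I$ and the pieces of $\tilde P$. \done

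\head{Definition 2} (Block strengths). Let $\bar q$ be defined from $Q$ as $\bar p$ is from $P$, and put
\[
X=d\bar p,\qquad Y=d\bar q,\qquad\omega_0=e^{-(P(d)+Q(d))/2}.
\]
Then
\begin{equation}
X\le\min\{2P(d),A^+d\},\qquad Y\le\min\{2Q(d),A^-d\}.\label{XY}
\end{equation}

\head{Lemma 5} (Error of one block). {\it For $i=1,2$,}
\begin{equation}
\EE\sum_{I\in\mathcal C_0}\Big|\int_IU_i\Big|\le C\omega_0XY(1+X+Y)\,n_\ell^{-\gamma}.\label{block}
\end{equation}

\head{Proof:} Let $\zeta=\tilde Q-Q$. Then
\[
U_1=-\tilde P'\zeta\,\omega,\qquad\omega=\int_0^1e^{-\tilde P-Q-s\zeta}\,ds.
\]
By (\ref{r1}), the function $\tilde P+Q+s\zeta$ is at least $(P(d)+Q(d))/2$ on $B$. By (\ref{mass}) and (\ref{r1}), its oscillation on a coarse cell is at most $4h(\bar p+\bar q)$. Hence $0<\omega\le\omega_0$, and the oscillation of $\omega$ on a coarse cell is at most $4\omega_0h(\bar p+\bar q)$.

On such a cell $I$, the slope $\hat P'$ is constant and $\int_I\zeta=0$. We may thus subtract from $\tilde P'\omega$ the constant $\hat P'\omega(x_I)$, for any $x_I\in I$, without changing $\int_IU_1$. This gives
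\[
\Big|\int_IU_1\Big|\le\omega_0\int_I|\tilde P'-\hat P'|\,|\zeta|+4\omega_0h\bar p(\bar p+\bar q)\int_I|\zeta|.
\]
The functions $\tilde P$ and $\zeta$ are independent. By (\ref{mass}), (\ref{r2}), and (\ref{r3}),
\[
\EE\int_B|\tilde P'-\hat P'|\,|\zeta|\le16h\bar p\cdot9\rho h\bar q,\qquad\EE\int_B|\zeta|\le8h^2\bar q.
\]
Now substitute $h\bar p=X/n_\ell$ and $h\bar q=Y/n_\ell$, and use $\rho n_\ell^{-2}=n_\ell^{-\gamma}\ge n_\ell^{-3}$. This proves (\ref{block}) for $U_1$.

For $U_2=-Q'\eta\int_0^1e^{-Q-P-s\eta}\,ds$, the same argument applies with $Q',\hat Q',\eta$ in place of $\tilde P',\hat P',\zeta$. \done

\head{Proof of Theorem 2:} If $M<C_0L$, both error bounds follow from (\ref{id}) and (\ref{first}) with $x_0=1$. Otherwise $n\ge M/(2C_0L)$. The channel count was established in Methods. The cost follows from Lemma~4, after merging the pieces of $\tilde P$ and $\tilde Q$.

The right sides of (\ref{first}) and (\ref{block}) are symmetric in the two inputs, so in summing them we may assume $A^-\le A^+$. Since $2^L\ge A^-$, and by (\ref{nl}),
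\begin{equation}
\min\{1,A^-d_\ell\}\le a^-2^{-(\ell-L)_+},\qquad n_\ell^{-\gamma}\le2^{3(\ell-L)_+/4}n^{-\gamma}.\label{geo}
\end{equation}
By (\ref{XY}),
\[
(1+X)e^{-P(d)/4}\le C,\qquad Y(1+Y)e^{-Q(d)/2}\le C\min\{1,A^-d\}.
\]
Since $1+X+Y\le(1+X)(1+Y)$, the right side of (\ref{block}) is at most $Ca^-n^{-\gamma}Xe^{-P(d)/4}$. Moreover, $X=2\int_{d/2}^dP'$ and $P$ is nondecreasing, so
\[
Xe^{-P(d)/4}\le2\int_{d/2}^dP'e^{-P/4}.
\]
The intervals $[d_\ell/2,d_\ell]$ have disjoint interiors, and $\int_0^1P'e^{-P/4}\le4a^+$. Summing over the blocks gives
\begin{equation}
\EE\sum_{I\text{ coarse}}\Big(\Big|\int_IU_1\Big|+\Big|\int_IU_2\Big|\Big)\le Ca^+a^-n^{-\gamma}.\label{total}
\end{equation}
By (\ref{first}) and (\ref{geo}), the initial interval contributes at most $a^+a^-2^{-(\ell_*-L)}\le a^+a^-n^{-3}$. The first error bound now follows from (\ref{id}).

If the method is run with $L=1$, use instead
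\[
\omega_0(1+X+Y)\le C,\qquad XY\le A^+A^-4^{-\ell},\qquad n_\ell^{-\gamma}\le2^{3\ell/4}n^{-\gamma}.
\]
The bounds (\ref{block}) sum to at most $CA^+A^-n^{-\gamma}$, and the initial interval contributes at most $A^+A^-n^{-6}$. \done

\head{Proof of Proposition 1:} The value $Z$ is reproduced exactly. By symmetry, it suffices to bound $\EE|R_y(\tilde P,\tilde Q)-R_y(P,Q)|$. If $M<C_0L$, both quantities lie in $[0,A^+]$, which is enough. Otherwise we show that the expectation is at most $CA^+n^{1-\gamma}$.

Suppose that $y$ lies in a coarse cell $I$ of $B_\ell$, and apply (\ref{idy}). The whole cells to the right of $y$ are covered by (\ref{total}). By (\ref{mass}) and (\ref{r3}), $\EE\int_I|\tilde P'|\le16h\bar p$. Independence and (\ref{r2}) then give
\[
\EE\int_I(|U_1|+|U_2|)\le C\omega_0XYn_\ell^{-\gamma}\le CXn_\ell^{-\gamma}.
\]
Since $P,\tilde P,Q\ge0$, the boundary term has mean absolute value at most $\EE|\eta(y)|\le9Xn_\ell^{1-\gamma}$. Finally, $Xn_\ell^{1-\gamma}\le A^+2^{-\ell}2^{\ell/2}n^{1-\gamma}\le A^+n^{1-\gamma}$.

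If $y<d_{\ell_*}$, both $P'e^{-P-Q}$ and $\tilde P'e^{-\tilde P-\tilde Q}$ lie in $[0,A^+]$ on $[y,d_{\ell_*}]$. The error thus exceeds that at $d_{\ell_*}$ by at most $A^+n^{-3}$. \done

\subsection{Lower bounds for general encodings}

In this subsection, let $n=\lceil2M/L\rceil$ and divide each of $B_1,\dots,B_L$ into $n$ equal cells. There are $S=Ln$ cells, and $2M\le S\le2M+L$. For a cell $I\subseteq B_\ell$, write $d_I=d_\ell$, so that $|I|=d_I/n$. We have
\begin{equation}
1/n\ge\tfrac13\min\{1,L/M\},\qquad2^La^\pm\le6A^\pm,\label{low0}
\end{equation}
the latter because $2^L\le2(2+A^\pm)\le6\max\{1,A^\pm\}$. All positions, including the arguments of the encoders, are now expressed in reversed time.

\head{Definition 3} (Test inputs). Fix a target cell $I$ and numbers $b_J\ge0$ with $\sum_{J\subseteq B_\ell}b_J\le1$ for every $\ell$. Put
\[
\lambda_J=\frac{a^+}{100\sqrt{d_Id_J}},\qquad\beta=\frac{a^-}{6d_I}.
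\]
Let $z\in\mathbb R^S$ satisfy $|z_J|\le b_J$ for all $J$. For each cell $J$, place excitatory conductance $2\lambda_J(b_J+z_J)$ at its midpoint and $\lambda_J(b_J-z_J)$ at each of its endpoints. Denote the resulting function $P$ by $P_z$. Place a single inhibitory spike of conductance $\beta$ at an endpoint $y$ of $I$, giving $Q_y(x)=\beta\min\{x,y\}$.

After coincident excitatory spikes are merged, there are at most $2S+2\le4M+2L+2$ spikes. For $J=[l,r]$, we have $2\min\{x,(l+r)/2\}-\min\{x,l\}-\min\{x,r\}=\Lambda_J(x)$. Therefore
\begin{equation}
P_z=P_0+\sum_J\lambda_Jz_J\Lambda_J.\label{Pz}
\end{equation}

\head{Lemma 6.} {\it Every test input is admissible. On $I$, we have $P_z\le1$ and $\beta x\le1$.}

\head{Proof:} Cell $J$ contributes conductance $4\lambda_Jb_J$. By (\ref{low0}), the excitatory total is at most
\[
\frac{4a^+}{100}\sum_{\ell=1}^L(d_Id_\ell)^{-1/2}\le\frac{14}{100}2^La^+\le A^+,
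\]
and $\beta\le2^La^-/6\le A^-$. For $x\le2d_I$, we have $\beta x\le1/3$ and
\[
P_z(x)\le\frac4{100}\sum_\ell\frac{2\min\{d_I,d_\ell\}}{\sqrt{d_Id_\ell}}\le\frac8{100}\sum_{i\in\mathbb Z}2^{-|i|/2}<1.
\]
\done

\head{Definition 4} (Invisible directions). Fix a deterministic scheme. For $J=[l,r]$, let
\[
\psi_J=2\phi^+\big((l+r)/2\big)-\phi^+(l)-\phi^+(r),\qquad
\mathcal N=\Big\{z\in\mathbb R^S:\sum_Jd_J^{-1/2}z_J\psi_J=0\Big\}.
\]
The subspace $\mathcal N$ does not depend on the target cell, and its dimension is at least $S-M$. Let $\Pi$ be the orthogonal projection onto $\mathcal N$, and let $\Pi_I$ be its $I$th column. Then
\begin{equation}
\Pi_I\in\mathcal N,\qquad\|\Pi_I\|_2\le1,\qquad\Pi_{II}\ge0,\qquad\frac1S\sum_I\Pi_{II}\ge\frac12.\label{trace}
\end{equation}
For given $I$ and $b$, let $\operatorname{err}_I(z)$ be the sum of the absolute errors of the scheme on the two inputs $(P_z,Q_y)$, where $y$ is an endpoint of $I$.

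\head{Lemma 7.} {\it If $|z_J|,|z'_J|\le b_J$ for all $J$, and $z'-z\in\mathcal N$, then}
\[
\operatorname{err}_I(z)+\operatorname{err}_I(z')\ge c_0Da^+a^-n^{-2}|z_I'-z_I|,\qquad c_0=e^{-2}/2400.
\]

\head{Proof:} For each $y$, the inputs $(P_z,Q_y)$ and $(P_{z'},Q_y)$ have the same channel values, and hence the same estimate. By (\ref{Pz}), $P_z(1)=P_{z'}(1)$. Lemma~1 shows that their true potentials differ by
\[
\delta(y)=-D\beta\int_0^ye^{-\beta x}\big(e^{-P_{z'}}-e^{-P_z}\big)\,dx.
\]
With $I=[l,r]$, the four errors sum to at least $|\delta(l)|+|\delta(r)|\ge|\delta(r)-\delta(l)|$. On $I$, the difference $P_{z'}-P_z=\lambda_I(z'_I-z_I)\Lambda_I$ has constant sign. Lemma~6 and the mean value theorem give
\[
|\delta(r)-\delta(l)|\ge D\beta e^{-2}\lambda_I|z_I'-z_I|\,\frac{|I|^2}4=c_0Da^+a^-n^{-2}|z_I'-z_I|.
\]
\done

\head{Proof of Theorem 3:} \emph{Deterministic schemes.} By (\ref{trace}), some cell $I$ has $\Pi_{II}\ge1/2$. Take $z=0$, $z'=\Pi_I/\sqrt n$, and $b_J=|z'_J|$. Each block has $n$ cells, so the Cauchy--Schwarz inequality gives $\sum_{J\subseteq B_\ell}b_J\le1$. By Lemma~7, one of four test inputs has error at least $c_0Da^+a^-n^{-5/2}/8$. Now use (\ref{low0}).

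\emph{Randomized schemes.} Set $b_J=1/n$ for all $J$. Let $\chi(\xi)=\prod_J\cos(\pi\xi_J/2)$ on $[-1,1]^S$, and $\chi=0$ elsewhere. Then $\chi^2$ is a probability density. Draw a test input by choosing $I$ uniformly, an endpoint $y$ uniformly, and $z=\xi/n$ with $\xi$ of density $\chi^2$. This distribution does not depend on the scheme. By Fubini's theorem, it suffices to bound below the average error of each deterministic scheme under it.

The function $\chi$ is Lipschitz. Its partial derivatives are orthogonal in $L^2(\mathbb R^S)$, and each has norm $\pi/2$. Fix a deterministic scheme and a cell $I$, and put $\chi_I(\xi)=\chi(\xi+\Pi_I/\pi)$. Integrating the directional derivative along the shift gives
\[
\|\chi_I-\chi\|_{L^2}\le\frac{\|\Pi_I\|_2}{\pi}\cdot\frac\pi2\le\frac12.
\]
By the Cauchy--Schwarz inequality,
\[
\int\min\{\chi^2,\chi_I^2\}=1-\frac12\int|\chi^2-\chi_I^2|\ge1-\|\chi_I-\chi\|_{L^2}\ge\frac12.
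\]
Wherever this minimum is positive, Lemma~7 applies to $z=\xi/n$ and $z'=(\xi+\Pi_I/\pi)/n$. Therefore
\begin{align*}
2\int\operatorname{err}_I(\xi/n)\,\chi^2\,d\xi
&=\int\big(\operatorname{err}_I(z)\,\chi^2+\operatorname{err}_I(z')\,\chi_I^2\big)\,d\xi\\
&\ge\int\big(\operatorname{err}_I(z)+\operatorname{err}_I(z')\big)\min\{\chi^2,\chi_I^2\}\,d\xi
\ \ge\ \frac{c_0}{2\pi}Da^+a^-n^{-3}\,\Pi_{II}.
\end{align*}
Averaging over $I$ and the two endpoints, and using (\ref{trace}), we find that the average error is at least $c_0Da^+a^-n^{-3}/(16\pi)$. Together with (\ref{low0}), this completes the proof. \done

\end{document}
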